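# Separating Primal and Dual Costs in Federated Nonconvex-PL Minimax Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

The best known per-client sample complexity for federated nonconvex-PL minimax optimization under bounded variance is $O(\kappa^2\sigma^2m^{-1}\epsilon^{-4})$, attained by FESS-GDA (Shen et al., 2024). This bound charges the factor $\kappa^2$ to both the primal variance $\sigma_x^2$ and the dual variance $\sigma_y^2$. We introduce Federated Lazy Accelerated Smoothed Gradient Descent Ascent (FLAS-GDA), which needs no further assumption and reduces the leading term to
$$O\Big(\big(\sigma_x^2+\kappa^2\sigma_x^{2/3}\sigma_y^{4/3}+\kappa^2\sigma_y^2\big)\,m^{-1}\epsilon^{-4}\Big).$$
The gain is a factor of up to $\kappa^2$. It comes from a trade-off: for every $1\le\tau\le\kappa$, the number of primal samples can be divided by $\tau^2$ if the number of dual samples is multiplied by $\tau$. We prove that every point of this trade-off is optimal for zero-respecting algorithms, up to powers of $\log\kappa$. The method can also reduce the number of transmissions of the primal model from $O(\kappa\epsilon^{-2})$ to $\tilde O(\sqrt\kappa\,\epsilon^{-2})$.

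## 1 INTRODUCTION

**Table 1.** Leading terms for nonconvex-PL problems under full participation. Samples are per client, in units of $l\Delta/(m\epsilon^4)$. Rounds are in units of $l\Delta/\epsilon^2$, and ours omit a factor $\log(2\tau)$. Here $\sigma^2=\sigma_x^2+\sigma_y^2$.

| Algorithm | Primal samples | Dual samples | Primal rounds | Dual rounds |
|---|---|---|---|---|
| SAGDA (Yang et al., 2022a) | $\kappa^4\sigma^2$ | $\kappa^4\sigma^2$ | $\kappa^2$ | $\kappa^2$ |
| FESS-GDA (Shen et al., 2024) | $\kappa^2\sigma^2$ | $\kappa^2\sigma^2$ | $\kappa$ | $\kappa$ |
| **FLAS-GDA**, $1\le\tau\le\kappa$ | $\kappa^2\sigma_x^2/\tau^2$ | $\kappa^2\tau\sigma_y^2$ | $\kappa/\sqrt\tau$ | $\kappa\sqrt\tau$ |
| **FLAS-GDA**, $\tau=\lfloor\kappa\rfloor$ | $\sigma_x^2$ | $\kappa^3\sigma_y^2$ | $\sqrt\kappa$ | $\kappa^{3/2}$ |

The two players in a minimax learning problem are often very different. In AUC maximization and fair classification, the minimizing player controls a large model and the maximizing player controls a few scalars. Their gradients then differ in variance, in computational cost and in message length.

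Existing guarantees for the nonconvex-PL (Polyak–Łojasiewicz) class do not reflect this difference. Theorem 3.1 of Shen et al. (2024) shows that FESS-GDA finds an $(\epsilon,\epsilon/\sqrt\kappa)$-stationary point with $O(\kappa^2m^{-1}\epsilon^{-4})$ samples per client. It uses $O(\kappa\epsilon^{-2})$ rounds under full participation, and $O(\kappa^2m^{-1}\epsilon^{-4})$ rounds when heterogeneous clients are sampled. The condition number $\kappa$ describes the inner maximization, yet the factor $\kappa^2$ stays in these bounds even if all dual gradients are exact. This leads to our question: **How much of the dual ill-conditioning must the primal player pay for?**

Under strong concavity, the two variances contribute separate terms (Zhang et al., 2022). We show that under the PL condition they interact, and we determine the interaction.

### 1.1 Problem Setting

We consider
$$\min_{x\in\mathbb R^{d_1}}\max_{y\in\mathbb R^{d_2}}\ f(x,y)=\frac1M\sum_{i=1}^Mf_i(x,y),$$
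where client $i$ has stochastic gradients of $f_i$. Each round involves $m$ of the $M$ clients, chosen uniformly and independently of earlier rounds.

A *primal sample* is one stochastic gradient in $x$, and a *dual sample* is one in $y$. A round is primal or dual according to the samples it collects. A full stochastic gradient supplies one sample of each kind, so the sum of our two counts bounds the usual sample complexity.

### 1.2 Contributions

- We prove the bounds in Table 1 (Theorem 3.1). The case $\tau=1$ gives the rates of Shen et al. (2024).
- Optimizing $\tau$ replaces $\kappa^2(\sigma_x^2+\sigma_y^2)$ by $\sigma_x^2+\kappa^2\sigma_x^{2/3}\sigma_y^{4/3}+\kappa^2\sigma_y^2$. Under partial participation, the leading term of the round complexity improves in the same way (Corollary 3.1).
- When $d_1\gg d_2$, the total communication volume falls by a factor of up to $\sqrt\kappa$, ignoring logarithms (Corollary 3.2).
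- We prove a matching sample lower bound for every $\tau$ (Theorem 3.2). In particular, the mixed term is necessary.

### 1.3 Related Works

**Nonconvex-PL.** Nouiehed et al. (2019) analyzed descent with several ascent steps per iteration. Yang et al. (2022b) obtained $O(\kappa\epsilon^{-2})$ exact gradients and $O(\kappa^2\epsilon^{-4})$ samples with the smoothing technique of Zhang et al. (2020). Pan and Li (2026) proved that the first bound is optimal for deterministic methods. These results count the two partial gradients together. Variance-reduced methods (Chen et al., 2022; Wu et al., 2023; Khan and Xu, 2026) need smoothness of the sampled gradients, which we do not assume.

**Nonconvex-Strongly-Concave.** SAPD+ (Zhang et al., 2022) has a sample complexity linear in $\kappa$. Zhou (2026) and Zhang et al. (2026) give matching lower bounds. The upper bound uses concavity and does not cover the PL class.

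**Federated minimax.** Yang et al. (2022a) and Sharma et al. (2023) obtained $O(\kappa^4m^{-1}\epsilon^{-4})$ samples and $O(\kappa^2\epsilon^{-2})$ rounds. Shen et al. (2024) improved both and is the closest work to ours.

**Techniques.** Our outer loops follow accelerated proximal schemes (Carmon et al., 2018; Lin et al., 2020), and we treat their errors as Devolder et al. (2014) do. Calling one oracle less often than another is the idea behind gradient sliding (Lan, 2016).

The lower bound uses zero-chains (Carmon et al., 2020), random hiding of coordinates (Arjevani et al., 2023), and a smoothed form of the maximum function of Nemirovski and Yudin (1983). Hard PL chains are due to Yue et al. (2023), and rescaling them by a perspective map is due to Pan and Li (2026). The new part is a multiscale arrangement of these chains in which each coordinate can be discovered with either primal or dual samples.

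## 2 PRELIMINARIES

**Notations.** Norms are Euclidean unless marked. We write $\Phi(x)=\max_yf(x,y)$ and $\Phi^*=\inf\Phi$. The letter $C$ denotes positive universal constants, and $\tilde O,\tilde\Omega,\tilde\Theta$ hide powers of $\log(2\kappa)$.

**Assumption 2.1 (Smoothness).** $\|\nabla f(x,y)-\nabla f(x',y')\|\le l(\|x-x'\|+\|y-y'\|)$.

**Assumption 2.2 (Variance).** Primal and dual samples are unbiased and are drawn with fresh randomness. Their variances are at most $\sigma_x^2$ and $\sigma_y^2$, respectively.

**Assumption 2.3 (Heterogeneity).** If $m<M$, then $\frac1M\sum_i\|\nabla_xf_i-\nabla_xf\|^2\le\zeta_x^2$ and $\frac1M\sum_i\|\nabla_yf_i-\nabla_yf\|^2\le\zeta_y^2$ everywhere. If $m=M$, nothing is assumed and we set $\zeta_x=\zeta_y=0$.

**Assumption 2.4 (Initial gap).** The starting point satisfies
$$[\Phi(x_0)-\Phi^*]+[\Phi(x_0)-f(x_0,y_0)]+\|\nabla_xf(x_0,y_0)\|^2/l\le\Delta<\infty.$$

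**Assumption 2.5 (PL condition in $y$).** The maximum defining $\Phi$ is attained, and $\|\nabla_yf(x,y)\|^2\ge2\mu[\Phi(x)-f(x,y)]$. We set $\kappa=l/\mu\ge1$.

The hypotheses of Shen et al. (2024, Theorem 3.1) imply these, with $\sigma_x,\sigma_y\le\sigma$ and $\zeta_x,\zeta_y\le\sigma_G$ in their notation. They measure the initial gap through a smoothed potential and absorb it into the $O(\cdot)$. We put $\bar\sigma_x^2=\sigma_x^2+\zeta_x^2$ and $\bar\sigma_y^2=\sigma_y^2+\zeta_y^2$.

**Definition 2.1 (Stationarity).** Let $\mathcal S(x,y)=\|\nabla_xf(x,y)\|^2+\kappa\|\nabla_yf(x,y)\|^2$. A random pair is *$(\epsilon,\epsilon/\sqrt\kappa)$-stationary* if $\mathbb E\mathcal S\le\epsilon^2$.

**Definition 2.2 (Zero-respecting algorithm).** A possibly randomized algorithm is *zero-respecting* if it starts at the origin, and its queries and output are supported on coordinates that were nonzero in earlier samples at any client.

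All algorithms in Table 1 are zero-respecting when started at the origin.

## 3 FLAS-GDA

### 3.1 Algorithm

Fix an integer $1\le\tau\le\kappa$ and set
$$p=32\tau l,\qquad\Lambda=100\tau l,\qquad\theta=\frac1{10\sqrt\tau},\qquad s=10+\lceil2\log_2\tau\rceil.$$

For $w=(x,y)$, let $\mathcal G_x(w,\nu^2)$ be the average of the primal samples at $w$ collected in $R$ rounds with $K$ samples per client, where
$$R=\max\{1,\lceil2\zeta_x^2/(m\nu^2)\rceil\},\qquad K=\max\{1,\lceil2\sigma_x^2/(mR\nu^2)\rceil\}.$$
This estimate of $\nabla_xf(w)$ is unbiased and has variance at most $(\zeta_x^2+\sigma_x^2/K)/(mR)\le\nu^2$. It costs
$$O\big(1+\zeta_x^2/(m\nu^2)\big)\text{ rounds and }O\big(1+\bar\sigma_x^2/(m\nu^2)\big)\text{ samples per client}.\tag{1}$$
Define $\mathcal G_y$ in the same way.

The inner routine solves $\min_x\max_yf(x,y)+\frac p2\|x-c\|^2$. Since $p$ is of order $\tau l$, one primal step suffices for every $\tau$ dual steps, and that step tolerates $\tau^2$ times as much variance. A large $p$ slows the motion of the center $c$, which we offset by acceleration.

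**Algorithm 1: FLAS-GDA**

*Epoch$(c,w,\delta)$.* Start at $(x,y)=w$. Perform $\lceil4\kappa/\tau\rceil$ blocks and return the last pair. A block consists of:

1. $x\leftarrow c-\mathcal G_x((x,y),\tau^2l\delta/\kappa)/p$.
2. Repeat $\tau$ times: $y\leftarrow y+\mathcal G_y((x,y),l\delta/(4\kappa))/l$.

*Solve$(c,w,\delta)$.* Starting at $w$, run $s$ consecutive epochs with center $c$ and levels $2^{s-1}\delta,\dots,2\delta,\delta$.

*Stage$(z,w,N,\delta)$.* Set $a_0=v_0=z$. For $k=0,\dots,N-1$:

1. $c_k=(a_k+\theta v_k)/(1+\theta)$ and $w_k=\mathrm{Solve}(c_k,w,\delta)$.
2. $\hat g_k=\mathcal G_x(w_k,p\delta)+4l(c_k-z)$.
3. $a_{k+1}=c_k-\hat g_k/\Lambda$ and $v_{k+1}=(1-\theta)v_k+\theta c_k-\theta\hat g_k/l$.

Return $z^+=a_N$ and $w^+=\mathrm{Solve}(a_N,w,\delta)$.

*Main procedure.*

1. Set $z=x_0$, $w=(x_0,y_0)$, $\delta=\theta\epsilon^2/l$ and $T=\lceil l\Delta/\epsilon^2\rceil$. Draw $t$ uniformly from $\{0,\dots,T-1\}$.
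2. Repeat $t$ times: $(z,w)\leftarrow\mathrm{Stage}(z,w,\lceil6/\theta\rceil,\delta)$.
3. Set $(z,w)\leftarrow\mathrm{Stage}(z,w,\lceil(6+2\ln\tau)/\theta\rceil,\delta/\tau)$.
4. Run $\mathrm{Epoch}(z,w,\delta/\tau)$ and output one of its dual query points, chosen uniformly.

### 3.2 Convergence

The two theorems are proved in the supplementary material.

#### 3.2.1 Nonconvex-PL

**Theorem 3.1.** Let Assumptions 2.1–2.5 hold, let $1\le\tau\le\kappa$ be an integer, and put $J=l\Delta/\epsilon^2+\tau\log(2\tau)$. The output of Algorithm 1 satisfies
$$\mathbb E\big[\|\nabla_xf\|^2+\kappa\tau\|\nabla_yf\|^2\big]\le C\epsilon^2.$$
The per-client numbers of primal and dual samples are
$$N_x=O\left(J\Big[\frac{\kappa\log(2\tau)}{\sqrt\tau}+\frac{\kappa^2\bar\sigma_x^2}{\tau^2m\epsilon^2}\Big]\right),\qquad N_y=O\left(J\Big[\kappa\sqrt\tau\log(2\tau)+\frac{\kappa^2\tau\bar\sigma_y^2}{m\epsilon^2}\Big]\right).$$
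The numbers of primal and dual rounds obey the same bounds with $\zeta_x,\zeta_y$ in place of $\bar\sigma_x,\bar\sigma_y$.

Rescaling $\epsilon$ by a constant gives an $(\epsilon,\epsilon/\sqrt\kappa)$-stationary point.

**Corollary 3.1 (Total samples).** If $\epsilon^2\le l\Delta/(\kappa\log(2\kappa))$, such a point can be found with
$$O\left(\frac{l\Delta}{m\epsilon^4}\Big(\bar\sigma_x^2+\kappa^2\bar\sigma_x^{2/3}\bar\sigma_y^{4/3}+\kappa^2\bar\sigma_y^2\Big)+\frac{l\Delta\,\kappa^{3/2}\log(2\kappa)}{\epsilon^2}\right)$$
samples per client, and at most that many rounds.

This follows by clipping $(\bar\sigma_x/\bar\sigma_y)^{2/3}$ to $[1,\kappa]$ and rounding down to obtain $\tau$. By Young's inequality, the leading term never has larger order than that of FESS-GDA. When $\bar\sigma_y\le\kappa^{-3/2}\bar\sigma_x$, it is independent of $\kappa$.

The same choice applies when primal and dual samples have different prices, with each variance multiplied by its price. There is therefore a computational gain even for equal variances, provided dual gradients are cheaper.

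**Corollary 3.2 (Communication volume).** If $m=M$ and $\epsilon$ is as in Corollary 3.1, such a point can be found while each client exchanges
$$\tilde O\big((\sqrt\kappa\,d_1+\kappa\sqrt{d_1d_2}+\kappa d_2)\,l\Delta/\epsilon^2\big)$$
real numbers.

Indeed, clients keep $x$ during a block, so vectors of length $d_1$ are sent only $O(1)$ times per primal round. Take $\tau$ to be $d_1/d_2$, clipped and rounded as above. The corresponding bound for FESS-GDA is $O(\kappa(d_1+d_2)l\Delta/\epsilon^2)$.

#### 3.2.2 Optimality of the Trade-Off

**Theorem 3.2.** There is a universal $C$ with the following property. Let $\kappa\ge C$, $\epsilon^2\le l\Delta/\log^C\kappa$, $\sigma_x,\sigma_y>0$ and $\tau\in[1,\kappa]$. There is an instance with identical clients that satisfies Assumptions 2.1–2.5, on which every zero-respecting algorithm that finds an $(\epsilon,\epsilon/\sqrt\kappa)$-stationary point with at most $mN_x$ primal and $mN_y$ dual samples in total has
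$$\frac{\tau^2N_x}{\sigma_x^2}+\frac{N_y}{\tau\sigma_y^2}\ \ge\ \frac{\kappa^2l\Delta}{m\epsilon^4\log^C\kappa}.\tag{2}$$
The same holds for the goal $\mathbb E\|\nabla\Phi(x)\|^2\le\epsilon^2$.

Thus, for no $\tau$ can both leading sample counts of Theorem 3.1 be reduced by more than logarithmic factors, even with unlimited communication. For example, a primal count free of $\kappa$ forces a dual count of $\tilde\Omega(\kappa^3l\Delta\sigma_y^2/(m\epsilon^4))$.

**Corollary 3.3.** Let $m=M$, $\kappa\ge C$ and $0<\sigma_y\le\sigma_x$. For sufficiently small $\epsilon$, the optimal per-client sample complexity of zero-respecting algorithms is
$$\tilde\Theta\left(\frac{l\Delta}{m\epsilon^4}\big(\sigma_x^2+\kappa^2\sigma_x^{2/3}\sigma_y^{4/3}\big)\right).$$

The upper bound is Corollary 3.1. If $\tau=(\sigma_x/\sigma_y)^{2/3}$ is at most $\kappa$, the mixed term dominates, and (2) with this $\tau$ gives the lower bound. Otherwise $\sigma_x^2$ dominates. Arjevani et al. (2023) show that zero-respecting algorithms need $\Omega(l\Delta\sigma_x^2/\epsilon^4)$ samples to find an $\epsilon$-stationary point of an $l$-smooth function $\Phi$ with gap $\Delta$, when $\epsilon^2\le l\Delta/C$. We apply this to $f(x,y)=\Phi(x)-\frac l2y^2$.

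## 4 CONCLUSION

We have shown how primal samples can be exchanged for dual samples in federated nonconvex-PL optimization, and that the rate of exchange is optimal up to logarithms for zero-respecting algorithms. The total sample count improves on FESS-GDA when the dual noise is of smaller order than the primal noise. When the two are equal, Theorem 3.2 rules out an improvement by any power of $\kappa$.

Under full participation, the saving costs additional dual rounds. We do not know whether our round counts are optimal, or whether the lower bound extends to all randomized algorithms.

---

# Supplementary Material

Sections A and B introduce the potential and its basic properties. Section C analyzes the subroutines, and Section D proves Theorem 3.1. Section E proves Theorem 3.2 and has its own notation.

## A Notations

For $w=(x,y)$ and a center $c$, define
$$\begin{aligned}
H(w;c)&=f(x,y)+\tfrac p2\|x-c\|^2,& u(w;c)&=\nabla_xH(w;c),\\
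P(c)&=\min_x\{\Phi(x)+\tfrac p2\|x-c\|^2\},& W(w;c)&=P(c)-H(w;c)+\|u(w;c)\|^2/p.
\end{aligned}$$
The function $\Phi$ is $l$-weakly convex. By standard properties of the Moreau envelope, $P$ is differentiable and $l'$-weakly convex, where $l'=lp/(p-l)\le32l/31$. Also $\Phi^*\le P\le\Phi$, and
$$P(\xi)\le P(c)+\langle\nabla P(c),\xi-c\rangle+\tfrac p2\|\xi-c\|^2.\tag{3}$$

Since $H$ is $(p-l)$-strongly convex in $x$,
$$\min_{x'}H((x',y);c)\ge H(w;c)-0.52\|u\|^2/p.\tag{4}$$
The left side is at most $P(c)$. Hence $W\ge0.48\|u\|^2/p\ge0$, and $\|u\|\le\frac32\sqrt{pW}$.

## B Preliminary Lemmas

**Lemma B.1.** Let $g=\nabla_xf(w)$ and $W=W(w;c)$. For all $\xi$ and $c'$,
$$P(\xi)\ge P(c)-W+\langle g,\xi-c\rangle-\tfrac{3l}2\|\xi-c\|^2,\tag{5}$$
$$\|\nabla P(c)-g\|\le\tfrac32\sqrt{pW},\tag{6}$$
$$W(w;c')\le2W+10p\|c'-c\|^2.\tag{7}$$

**Proof.** We have $\Phi(x')\ge f(w)+\langle g,x'-x\rangle-\frac l2\|x'-x\|^2$. Add $\frac p2\|x'-\xi\|^2$ and minimize over $x'$. With $\tilde c=x+g/p=c+u/p$, this gives
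$$P(\xi)\ge f(w)+\frac{\|g\|^2}{2p}+\langle g,\xi-\tilde c\rangle-\frac{l'}2\|\xi-\tilde c\|^2.$$
The first three terms sum to $H-\|u\|^2/(2p)+\langle g,\xi-c\rangle$. The subtracted term is at most $\frac{3l}2\|\xi-c\|^2+\|u\|^2/(2p)$. This proves (5).

Comparing (5) with (3) and optimizing over $\xi$ gives $\|\nabla P(c)-g\|^2\le2(p+3l)W$, which implies (6).

Let $D=\|c'-c\|$. Since $\nabla_cH=g-u$, (3) and (6) show that moving the center raises $P-H$ by at most $\|\nabla P(c)-g+u\|D\le3\sqrt{pW}D$. It raises $\|u\|^2/p$ by at most $3\sqrt{pW}D+pD^2$. Now (7) follows from $6\sqrt{pW}D\le W+9pD^2$. ∎

## C Intermediate Lemmas for Potential Function

**Lemma C.1.** Consider an epoch of level $\delta$ that starts with potential $W_0$.

1. Its last pair satisfies $\mathbb EW\le W_0/4+\delta$.
2. A uniformly chosen dual query point satisfies $\mathbb EW\le W_0+3\delta$ and $\mathbb E\|\nabla_yf\|^2\le4l(W_0+3\delta)/\kappa$.

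Consequently, $\mathrm{Solve}(c,w,\delta)$ returns a pair with $\mathbb EW\le4^{-s}W(w;c)+2\delta$.

**Proof.** Consider a block that starts at $(x,y_0)$ with values $H,u,W$. Let $e$ be the error of its primal estimate. Then $x^+=x-(u+e)/p$, and
$$\|u((x^+,y_0);c)\|=\|\nabla_xf(x^+,y_0)-\nabla_xf(x,y_0)-e\|\le\|e\|+\|u+e\|/32.$$

Let $g_k=\nabla_yf(x^+,y_k)$, and let $e_k$ be the error of its estimate. Put
$$S=\frac1l\sum_{k<\tau}\|g_k\|^2,\qquad S'=\frac1l\sum_{k<\tau}\|e_k\|^2.$$
Smoothness gives
$$f(x^+,y_{k+1})\ge f(x^+,y_k)+(\|g_k\|^2-\|e_k\|^2)/(2l).\tag{8}$$

Let $H^+,u^+,W^+$ be the values at $(x^+,y_\tau)$. Since $l^2\|y_\tau-y_0\|^2\le2\tau l(S+S')$,
$$\frac{\|u^+\|^2}p\le\frac{0.01\|u\|^2+5\|e\|^2}p+\frac{S+S'}8.\tag{9}$$
By (4) and (8),
$$W^+\le W-\frac{0.48\|u\|^2}p-\frac{S-S'}2+\frac{\|u^+\|^2}p.\tag{10}$$

The PL condition and (8) give
$$\|g_k\|^2\ge2\mu\,[P(c)-H((x^+,y_k);c)]\ge2\mu\,[P(c)-H^+-S'/2].$$
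Summing over $k$ and using $\tau\le\kappa$, we get $\frac\tau\kappa W^+\le\frac{S+S'}2+\|u^+\|^2/p$. Add half of this inequality to (10) and apply (9). With $\alpha=\tau/(2\kappa)$,
$$(1+\alpha)W^+\le W-S/16+S'+8\|e\|^2/p.\tag{11}$$

The last two terms have total expectation at most $\alpha\delta$. An epoch has at least $2/\alpha$ blocks, and $(1+\alpha)^{2/\alpha}\ge4$ for $\alpha\le1/2$. This proves the first claim.

An epoch has between $4\kappa$ and $5\kappa$ dual steps. Summing (11) over its blocks gives $\sum\mathbb ES\le16(W_0+3\delta)$, and the gradient bound follows. Inequalities (9) and (10) also hold for a truncated block. They show that, within a block, the potential exceeds its starting value by at most $S'+5\|e\|^2/p$. Summing these errors proves the second claim.

The bound for Solve follows from the first claim and $\sum_{i\ge0}4^{-i}2^i=2$. ∎

For a stage started at $(z,w)$, let $h(\xi)=P(\xi)+2l\|\xi-z\|^2$. This function is $l$-strongly convex and has upper curvature at most $\Lambda/2$. Let $x^\star$ be its minimizer, and define
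$$\mathcal L_k=h(a_k)-h(x^\star)+\tfrac l2\|v_k-x^\star\|^2,\qquad U=\mathcal L_0+W(w;z).$$

**Lemma C.2.** The output of $\mathrm{Stage}(z,w,N,\delta)$ satisfies
$$\mathbb E[\mathcal L_N+W(w^+;z^+)]\le\Big(2e^{-\theta N/2}+\frac1{8\tau}\Big)U+\frac{11\delta}\theta.$$

**Proof.** Write $W_k=W(w_k;c_k)$ and $g=\nabla_xf(w_k)+4l(c_k-z)$. Condition on everything before the draw of $\hat g_k$. By (6), $\|\nabla h(c_k)-g\|^2\le\Lambda W_k$. Hence
$$\mathbb Eh(a_{k+1})\le h(c_k)-\frac{\|g\|^2}{2\Lambda}+W_k+\frac{p\delta}{4\Lambda}.$$
Applying (5) at $a_k$ and at $x^\star$ gives
$$h(c_k)\le(1-\theta)h(a_k)+\theta h(x^\star)+W_k-\langle g,(1-\theta)a_k+\theta x^\star-c_k\rangle-\tfrac{\theta l}2\|c_k-x^\star\|^2.$$
Since $\theta^2/l=1/\Lambda$,
$$\begin{aligned}\tfrac l2\mathbb E\|v_{k+1}-x^\star\|^2\le{}&\tfrac{(1-\theta)l}2\|v_k-x^\star\|^2+\tfrac{\theta l}2\|c_k-x^\star\|^2\\&-\theta\langle g,(1-\theta)v_k+\theta c_k-x^\star\rangle+\frac{\|g\|^2+p\delta}{2\Lambda}.\end{aligned}$$
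Add these three inequalities. The inner products cancel by the definition of $c_k$, leaving
$$\mathbb E\mathcal L_{k+1}\le(1-\theta)\mathcal L_k+2W_k+\delta.$$

The points $a_k,v_k,c_k$ all lie within $\sqrt{2\mathcal L_k/l}$ of $x^\star$. Thus $\|c_k-z\|^2\le4(\mathcal L_k+\mathcal L_0)/l$. By (7), Lemma C.1 and the choice of $s$,
$$\mathbb EW_k\le1280\tau4^{-s}(U+\mathbb E\mathcal L_k)+2\delta\le\frac\theta{64\tau}(U+\mathbb E\mathcal L_k)+2\delta.\tag{12}$$
It follows that $\mathbb E\mathcal L_{k+1}\le(1-\theta/2)\mathbb E\mathcal L_k+\theta U/(32\tau)+5\delta$. Therefore
$$\mathbb E\mathcal L_N\le\Big(e^{-\theta N/2}+\frac1{16\tau}\Big)U+\frac{10\delta}\theta.$$
The bound (12) with $k=N$ also applies to $W(w^+;z^+)$. Adding it completes the proof. ∎

## D Nonconvex-PL

### Proof of Theorem 3.1

**Descent.** Let $V=P(z)+W(w;z)$. Then $V\ge\Phi^*$, and initially $V\le\Phi^*+\Delta$. Strong convexity gives $\mathcal L_0\le2[P(z)-h(x^\star)]$, so
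$$P(z^+)\le h(a_N)\le P(z)-\mathcal L_0/2+\mathcal L_N.$$
For the stages in step 2, Lemma C.2 now yields
$$\mathbb EV^+\le V-U/4+11\epsilon^2/l.$$
Sum this over $T$ stages. Since $t$ is uniform, the stage in step 3 starts with $\mathbb EU\le48\epsilon^2/l$.

**Output.** For that stage, Lemma C.2 gives
$$\mathbb E[\mathcal L_N+W(w^+;z^+)]\le23\epsilon^2/(\tau l).$$
Moreover,
$$\|\nabla P(z^+)\|\le\|\nabla h(a_N)\|+4l\|a_N-z\|\le\sqrt{\Lambda\mathcal L_N}+8\sqrt{l(\mathcal L_N+\mathcal L_0)},$$
so $\mathbb E\|\nabla P(z^+)\|^2\le C\epsilon^2$. By Lemma C.1, the output has $\mathbb EW\le C\epsilon^2/p$ and $\mathbb E\|\nabla_yf\|^2\le C\epsilon^2/(\kappa\tau)$. Inequality (6) then gives $\mathbb E\|\nabla_xf\|^2\le C\epsilon^2$.

**Cost.** One call of Solve at level $\delta$ uses:

- $O(\kappa s)$ dual estimates, whose values of $\nu^{-2}$ sum to $O(\kappa^2/(l\delta))$;
- $O(\kappa s/\tau)$ primal estimates, whose values of $\nu^{-2}$ sum to $O(\kappa^2/(\tau^3l\delta))$.

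The estimate in $\hat g_k$ fits within the second bound because $\tau\le\kappa$. A stage in step 2 makes $O(\sqrt\tau)$ calls with $l\delta=\epsilon^2/(10\sqrt\tau)$. Steps 3 and 4 cost no more than $O(\tau\log(2\tau))$ such stages. The stated counts follow from (1). ∎

## E Optimality of the Trade-Off

We first describe the idea. Each stage of the instance has $n\approx\kappa$ primal coordinates, and its value behaves like $n\max_j(1-x_j)_+^2$. The derivative in an undiscovered coordinate $x_j$ is $O(\tau)$ until a dual chain of length $\tau$ has been traversed. Discovering $x_j$ thus costs about $\sigma_x^2/\tau^2$ primal samples or $\tau\sigma_y^2$ dual samples. The PL condition requires more chains to be active as the dual gap shrinks, so we provide chains at $\log n$ scales.

Fix integers $L\ge2$, $n=2^{L-1}$, $2\le\tau\le n$ and $T\ge1$.

### E.1 Building Blocks

Let $\omega:\mathbb R\to[0,1]$ be smooth and nonincreasing, equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$. Since it is nonnegative with bounded second derivative, $\omega'^2\le C\omega$. Put $\varphi(t)=\int_{-\infty}^t\omega(z^2)\,dz$.

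For $U:\mathbb R^d\to\mathbb R$, define $U^\sharp(r,v)=r^2U(v/r)$ for $r>0$, and $U^\sharp(r,v)=0$ for $r\le0$.

**Lemma E.1.** Let $U$ be smooth, with $\partial_iU(t)=0$ whenever $|t_i|\ge2$. Suppose $|U|\le Kd$, $\|\nabla U\|\le K\sqrt d$ and $\|\nabla^2U\|\le K$. Then $U^\sharp$ has a $CK$-Lipschitz gradient as a function of $(\sqrt d\,r,v)$.

**Proof.** For $r>0$ and $t=v/r$, we have $\nabla U^\sharp=r(2U-\langle\nabla U,t\rangle,\nabla U)$. The second derivative in direction $(h_0,h)$ is
$$2Uh_0^2+2h_0\langle\nabla U,h-h_0t\rangle+\nabla^2U[h-h_0t,h-h_0t].$$
Coordinates with $|t_i|>2$ contribute nothing, and the rest of $t$ has norm at most $2\sqrt d$. So this expression is at most $CK(dh_0^2+\|h\|^2)$ in absolute value. The gradient tends to zero uniformly as $r\downarrow0$, so the bound extends across $r=0$. ∎

For $r\ge0$ and $v\in\mathbb R^\tau$, define the *chain*
$$e(r,v)=\tfrac12\|v-r\mathbf1\|^2+U^\sharp(r,v),\qquad U(t)=\sum_{k=2}^\tau\omega(4t_{k-1})\varphi(t_k).$$
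It is nonnegative and vanishes at $v=r\mathbf1$. For $r>0$ and $t=v/r$,
$$\partial_{v_k}e=v_k-r+r\,\omega(4t_{k-1})\varphi'(t_k)+4r\,\omega'(4t_k)\varphi(t_{k+1}),\tag{13}$$
where terms with an index out of range are omitted.

**Lemma E.2.** Let $\gamma=\|\nabla_ve(r,v)\|$. If some $v_k<r/2$, then $\gamma\ge r/2$. In all cases,
$$e\le C\min\{\tau\gamma^2,\ \gamma^2+\tau r\gamma\},\qquad|\partial_re|\le C\tau\gamma.$$

**Proof.** If $r=0$ or all $v_k\ge r/2$, then $U^\sharp$ and its gradient vanish. In that case $e=\gamma^2/2$ and $|\partial_re|\le\sqrt\tau\gamma$.

Otherwise, take the first $k$ with $v_k<r/2$. By (13), $\partial_{v_k}e\le-r/2$, so $r\le2\gamma$. Also $\|v-r\mathbf1\|\le\gamma+Cr\sqrt\tau$. Hence $e\le\gamma^2+C\tau r^2$ and $|\partial_re|\le\sqrt\tau\gamma+C\tau r$, which imply the claims. ∎

### E.2 One Stage

A stage has a weight $w\in[0,1]$ and $n$ *channels*. Channel $j$ has a primal variable $x_j$ and dual variables $b_j\in\mathbb R$, $a_{ij}\in\mathbb R$ and $v_{ij}\in\mathbb R^\tau$, for $i=0,\dots,L-1$. Put
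$$u_j=b_j+\sum_ia_{ij},\qquad\bar u=\frac1n\sum_ju_j,\qquad\lambda=w-\bar u,\qquad r_{ij}=a_{ij}/\tau.$$
For now, restrict $q=(a,b)$ to
$$Q=\{b_j\ge0,\ \ 0\le a_{ij}\le\tau2^{-i},\ \ \bar u\le2\}.$$
This constraint is removed in Section E.3.

The stage function is $F_0-\mathcal E-\mathcal M$, where
$$F_0=\sum_j(w-x_j)u_j-\frac n2\bar u^2-\frac{\|b\|^2}{2n}-\frac{\|a\|^2}{2\tau}-2nw,\qquad\mathcal E=\sum_{i,j}e(r_{ij},v_{ij}).$$
The function $F_0$ is $\frac1n$-strongly concave in $q$, and
$$\partial_{b_j}F_0=\lambda-x_j-b_j/n,\qquad\partial_{a_{ij}}F_0=\lambda-x_j-r_{ij}.\tag{14}$$

The *barrier* is $\mathcal M=B^\sharp(\lambda,\cdot)$, where $B$ is the following function of the variables $x_j,b_j,a_{ij},v_{ij\tau}$:
$$B=\sum_j\alpha_j\Big[\beta(b_j)\prod_i\omega(8v_{ij\tau})+\sum_i\beta(a_{ij})\big(1-\omega(2^{-i}A_j)\big)\Big],$$
$$\alpha_j=\omega\big(200(x_j^2+b_j^2)\big),\qquad A_j=\sum_{j'\le j}\alpha_{j'},\qquad\beta(t)=2t\,\omega(L^2t^2/c_0^2).$$
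Here $c_0\in(0,1)$ is a small universal constant.

Inside $\mathcal M$, all arguments of $B$, including those of $\alpha_j$ and $A_j$, are divided by $\lambda$. Let $Z=\{j:\alpha_j>0\}$ if $\lambda>0$, and $Z=\emptyset$ otherwise. For $j\in Z$ we have $|x_j|,b_j\le\lambda/10$.

**Lemma E.3.** Let $q\in Q$ and $\lambda>0$. The following hold with $C$ independent of $c_0$.

1. Up to errors of at most $Cc_0\lambda$, the dual derivatives of $\mathcal M$, including its dependence through $\lambda$, are
$$\partial_{b_j}\mathcal M\approx\lambda\alpha_j\beta'(b_j/\lambda)\prod_i\omega(8v_{ij\tau}/\lambda),\qquad\partial_{a_{ij}}\mathcal M\approx\lambda\alpha_j\beta'(a_{ij}/\lambda)\big(1-\omega(2^{-i}A_j)\big),$$
and $\nabla_{v_{ij}}\mathcal M\approx0$. The last is exactly zero if $j\notin Z$ or $b_j=0$.
2. We have $0\le\mathcal M\le C|Z|\lambda^2$, $\|\nabla_y\mathcal M\|_\infty\le C\lambda$ and $\|\nabla_y\mathcal M\|^2\le CL|Z|\lambda^2$.

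In addition, for fixed $c_0$, the function $B$ satisfies Lemma E.1 with $K=O(L^2)$.

**Proof.** We have $|\beta|,|t\beta'(t)|\le Cc_0/L$, $|\beta'|\le C$ and $|\beta''|\le CL/c_0$. Derivatives of $\omega(2^{-i}A_j)$ vanish unless $A_j\le2^{i+1}$, and
$$\sum_{j:\,A_j\le2^{i+1}}\alpha_j\le2^{i+1}.\tag{15}$$

Consider the terms of $\nabla B$ in which $\beta$ is not differentiated. By (15), they total at most $Cc_0$ in each coordinate $x_j$ or $b_j$. They are at most $Cc_0/L$ in each coordinate $v_{ij\tau}$. All derivatives in channels outside $Z$ vanish.

It follows that $|B|+|\langle\nabla B(t),t\rangle|\le Cc_0|Z|$, and hence $|\partial_\lambda\mathcal M|\le Cc_0\lambda|Z|$. The dependence through $\lambda$ therefore adds at most $Cc_0\lambda|Z|/n$ to each of the $(L+1)n$ derivatives in $q$. This proves both items. Nonnegativity holds because $\beta\ge0$ on $[0,\infty)$.

It remains to bound $\nabla^2B$. The terms containing $\beta(b_j)$ act on disjoint blocks of $O(L)$ variables and contribute $O(L^2)$. For fixed $i$, put $m_j=\alpha_j\beta(a_{ij})$. These functions also act on disjoint blocks, and
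$$|m_j|+\|\nabla m_j\|^2\le C\alpha_j,\quad\|\nabla^2m_j\|=O(L),\quad\|\nabla A_j\|^2\le CA_j,\quad\|\nabla^2A_j\|\le C.$$
In the Hessian of $\sum_jm_j(1-\omega(2^{-i}A_j))$, the terms with $\nabla^2m_j$ contribute $O(L)$. By (15) and Cauchy–Schwarz, the mixed terms contribute $O(2^{-i}2^{i/2}2^{i/2})=O(1)$. The remaining terms contribute $O(2^i\cdot2^{-i})=O(1)$. Summing over $i$ finishes the proof. ∎

We call the two displayed expressions in item 1 the *direct terms*.

**Lemma E.4.** Let $c_0$ be small enough. For all $x$ and $w$, the stage function has maximum $\max_QF_0$. At any feasible point, let $G$ be its dual gradient minus any vector $\nu$ in the normal cone of the feasible set. Then
$$\max_QF_0-(F_0-\mathcal E-\mathcal M)\le CLn\|G\|^2.$$

**Proof.** Let $q^*$ maximize $F_0$. If some $j$ were in $Z$ there, (14) would give $\partial_{b_j}F_0\ge0.8\lambda>0$ with $\bar u<1$, contradicting optimality. So $\mathcal M=0$ at $q^*$. Taking $v_{ij}=r_{ij}\mathbf1$ also gives $\mathcal E=0$. Since $\mathcal E,\mathcal M\ge0$, the first claim follows.

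Put $\Gamma=\min\{|Z|\lambda^2,\lambda_+\}$ and $\gamma_{ij}=\|\nabla_ve(r_{ij},v_{ij})\|$. By Lemma E.3,
$$\gamma_{ij}\le\|G_{v_{ij}}\|+Cc_0\lambda\mathbf 1_{j\in Z}.\tag{16}$$

*Step 1: $\Gamma\le C\|G\|^2$.* We may assume $\lambda>0$. Then $\lambda\le1$, and the constraint $\bar u\le2$ is inactive. In any coordinate that is not at its upper bound, $G$ is at least the partial derivative.

Take the largest $i$ with $2^i\le\min\{n,1/\lambda\}$. Let $j$ be among the first $2^i$ elements of $Z$, and let $G_j$ be the part of $G$ in channel $j$. Since $A_j\le2^i$, the direct term of $a_{ij}$ vanishes. At least one of the following cases holds.

- If $r_{ij}<\lambda/2$, then $a_{ij}$ is below its upper bound. By (14), (16) and Lemma E.2, $G_{a_{ij}}\ge0.4\lambda-C\|G_j\|-Cc_0\lambda$.
- If $r_{ij}\ge\lambda/2$ and $v_{ij\tau}<\lambda/4$, Lemma E.2 gives $\gamma_{ij}\ge\lambda/4$, and (16) applies.
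- If $v_{ij\tau}\ge\lambda/4$, the direct term of $b_j$ vanishes, and $G_{b_j}\ge0.8\lambda-Cc_0\lambda$.

For small $c_0$, each case gives $\|G_j\|\ge\lambda/C$. Thus $C\|G\|^2\ge\min\{|Z|,2^i\}\lambda^2\ge\Gamma/2$.

*Step 2: the gap is at most $CLn(\|G\|^2+\Gamma)$.* First, $\mathcal M\le C|Z|\lambda^2\le Cn\Gamma$.

Call a chain *weak* if $j\in Z$ and $\gamma_{ij}\le2\lambda$. By (16), every other chain has $\gamma_{ij}\le2\|G_{v_{ij}}\|$. Those chains contribute at most $C\tau\|G\|^2$ to $\mathcal E$. By Lemma E.2 and $\sum a_{ij}\le2n$, the weak chains, if there are any, contribute at most
$$C\min\{\tau L|Z|\lambda^2,\ Ln\lambda^2+2n\lambda\}\le CLn\Gamma.$$

Finally, write $\nabla_qF_0-\nu=G'+\xi$. Here $\xi$ consists of $\nabla_q\mathcal M$ and the $a$-derivatives of the weak chains. Lemmas E.2 and E.3 give
$$\|G'\|\le C\|G\|,\qquad\|\xi\|_\infty\le C\lambda_+,\qquad\|\xi\|^2\le CL|Z|\lambda^2.$$
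Let $d=q^*-q$, so that $\|d\|_1\le4n$ and $\langle\nu,d\rangle\le0$. Strong concavity yields
$$F_0(q^*)-F_0(q)\le\langle G'+\xi,d\rangle-\frac{\|d\|^2}{2n}\le n\|G'\|^2+\min\{n\|\xi\|^2,\ 4n\|\xi\|_\infty\}.$$
This completes Step 2, and the lemma follows. ∎

From now on $c_0$ is fixed.

### E.3 The Unconstrained Instance

Let $F$ be the sum of $T$ stage functions on variables $(x^t,y^t)$, with weights
$$w_1=1,\qquad w_{t+1}=\omega\Big(\frac4n\sum_j\omega(4x_j^t)\Big).$$
The weight $w_{t+1}$ is nondecreasing in each $x^t_j$, and equals $1$ if all $x_j^t\ge1/2$. It vanishes, together with its gradient, if at least half of the $x_j^t$ are zero. Also $\|\nabla w_t\|^2+\|\nabla^2w_t\|\le C/n$.

Let $Y$ be the product of the dual feasible sets. For $y\in Y$, the function $F$ is $l_1$-smooth with $1\le l_1=O(L^4)$. Indeed, each variable occurs in at most two stages, and the three parts of a stage contribute as follows:

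- $F_0$ contributes $O(L)$, since $0\le\bar u\le2$.
- $\mathcal E$ contributes $O(1)$, by Lemma E.1.
- $\mathcal M$ contributes $O(L^4)$, by Lemma E.1 with $d=O(Ln)$ and the chain rule. Here we use $\|\nabla\lambda\|^2\le CL/n$, $\|\nabla^2\lambda\|\le C/n$ and $|\partial_\lambda\mathcal M|\le Cn$.

For $p_0$ a sufficiently large constant multiple of $l_1$, define on the whole space
$$f(x,y)=\max_{y'\in Y}\Big\{F(x,y')-\frac{p_0}2\|y'-y\|^2\Big\}.$$
This maximization is strongly concave, and its solution $y'$ is $O(1)$-Lipschitz in $(x,y)$. We have
$$\nabla_xf=\nabla_xF(x,y'),\qquad\nabla_yf=p_0(y'-y).\tag{17}$$
So $f$ is $l_0$-smooth for some $l_1\le l_0=O(L^4)$. It has the same value function $\Phi$ as $F$.

By optimality of $y'$, the vector $\nabla_yf$ equals $\nabla_yF(x,y')$ minus a normal vector. Summing Lemma E.4 over the stages gives
$$\Phi(x)-f(x,y)\le\big(CLn+1/(2p_0)\big)\|\nabla_yf\|^2.$$
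Thus $f$ satisfies Assumption 2.5 with condition number $\kappa_0=CL^5n$.

**Lemma E.5.** At the origin, Assumption 2.4 holds with $\Delta=4nT$. If at least $n/2$ coordinates of $x$ are zero, then $\|\nabla\Phi(x)\|^2\ge n/16$, and $\mathcal S(x,y)\ge n/64$ for every $y$.

**Proof.** By Lemma E.4,
$$\Phi(x)=\sum_t[\phi(w_t\mathbf1-x^t)-2nw_t],\qquad\phi(z)=\max_Q\Big\{\langle z,u\rangle-\frac n2\bar u^2-\frac{\|b\|^2}{2n}-\frac{\|a\|^2}{2\tau}\Big\}.$$
Here $\phi\ge0$, $\phi(0)=0$ and $\phi(\mathbf1)\le n/2$. Hence $\Phi(0)-\Phi^*\le2nT$ and $\Phi(0)-f(0,0)\le\Phi(0)-F(0,0)\le n/2$. At the origin, $p_0\|y'\|^2\le n$ and $\nabla_xF(0,0)=0$, so $\|\nabla_xf(0,0)\|^2\le l_0n$. This proves the first claim.

The gradient of $\phi$ is the maximizing vector $u\ge0$, which has $\|u\|_1\le2n$. Since the weights are nondecreasing, $\partial_{x_j^t}\Phi\le-u_j^t$.

Suppose some coordinate $x_j^t$ is below $1/2$, and take the first such stage. Then $w_t=1$. Either $\bar u=2$, or optimality in $b_j$ gives $1-\bar u-x_j^t-b_j/n\le0$. In both cases $\bar u\ge1/4$, and so
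$$\|\nabla\Phi(x)\|\ge\sqrt n/4.\tag{18}$$

Now let $\hat x$ minimize $\Phi+l_0\|\cdot-x\|^2$, and put $d=\|\hat x-x\|$. If $\hat x$ has a coordinate below $1/2$, then (18) gives $2l_0d\ge\sqrt n/4$. Otherwise $d^2\ge n/8$. In either case $l_0^2d^2\ge n/64$.

On the other hand, strong convexity and smoothness give
$$\Phi(x)\ge\Phi(\hat x)+\tfrac32l_0d^2\ge f(x,y)-\|\nabla_xf\|d+l_0d^2.$$
With the PL condition and Young's inequality, this yields $l_0^2d^2\le\mathcal S(x,y)$. ∎

### E.4 What a Gradient Reveals

A *state* consists of a stage $t\le T$, an index $0\le j_0<n/2$, and depths $d_j\in\{0,\dots,\tau-2\}$ for $j>j_0$. A channel $j>j_0$ of stage $t$ is *hidden* and has *rank* $\rho=j-j_0$. Its chain $(i,j)$ is *live* if $\rho<2^{i+1}$.

The state determines a coordinate subspace $E$, spanned by:

- all variables of earlier stages, and of channels $j\le j_0$ in stage $t$;
- the variables $a_{ij}$ and $v_{ijk}$, $k\le d_j$, of every live chain.

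The *frontier* consists of the coordinates $v_{ij,d_j+1}$ of the live chains.

**Lemma E.6.** Let $(x,y)\in E$. Outside $E$, the gradient $\nabla f(x,y)$ is supported on the hidden coordinates $x_j^t$ and the frontier. In the channel of rank $\rho$, these two parts have norms at most $4\tau/\rho$ and $C/\rho$, respectively.

**Proof.** Let $E^+$ be $E$ enlarged by the frontier. Let $y'$ maximize $F(x,y')-\frac{p_0}2\|y'-y\|^2$ over $y'\in Y$ with $(x,y')\in E^+$.

A frontier coordinate has index below $\tau$, so it does not occur in $\mathcal M$. By (13), its value $v'$ satisfies $(p_0+1)|v'|\le Cr_{ij}$. For large $p_0$,
$$|v'|\le r_{ij}/4,\qquad p_0|v'|\le C2^{-i}.\tag{19}$$

We check the dual derivatives of $F$ at $(x,y')$ outside $E^+$.

- The derivatives in later coordinates of live chains vanish, by (13), (19) and $b_j=0$.
- A hidden chain that is not live has $r_{ij}=0$ and $v_{ij}=0$. Thus $\nabla e=0$ for it, and its $v$-derivatives vanish.
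- For a hidden $b_j$, or an $a_{ij}$ that is not live, the derivative of $F_0$ is $\lambda$. If $\lambda\le0$, the barrier contributes nothing. If $\lambda>0$, then $\alpha_j=1$, $A_j\ge\rho$ and all $v_{ij\tau}=0$, so the direct term is $2\lambda$. In both cases the derivative of $F$ is nonpositive.
- Later stages have zero weight and zero variables, so all their derivatives vanish.

The set $Y$ is closed under setting coordinates to zero, and $a,b\ge0$ on $Y$. Hence $y'$ satisfies the optimality condition on all of $Y$, and it is the point in (17).

The dual bound now follows from (19) and $\sum_{i:\,2^{i+1}>\rho}2^{-i}\le4/\rho$. For a hidden $x_j^t$, the derivatives of $\alpha_j$ and $w_{t+1}$ vanish. Therefore $|\partial_{x_j^t}f|=u_j\le4\tau/\rho$. ∎

### Proof of Theorem 3.2

**The oracle.** Every client holds $f$ and uses the following oracle. Given a query, choose a state whose subspace contains it, with $(t,j_0)$ lexicographically smallest and then with the smallest depths. If there is no such state, return the exact partial gradient.

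Otherwise, draw $\xi$ uniformly from $(0,1)$ and return the components in $E$ exactly. Multiply the remaining components in the channel of rank $\rho$ by
$$\mathbf 1\{\xi\le\pi_\rho\}/\pi_\rho,\qquad\pi_\rho=\min\{1,\eta/\rho\}.$$
Here $\eta=16\tau^2L/\sigma_x^2$ for primal samples and $\eta=CL/\sigma_y^2$ for dual samples. The oracle is unbiased. Since $\sum_{\rho\le n}1/\rho\le L$, Lemma E.6 shows that its variances are at most $\sigma_x^2$ and $\sigma_y^2$.

**Progress.** Order the samples of all clients in time. For each sample put $R=\min\{n,\lfloor\eta/\xi\rfloor\}$. Its conditional mean is at most $\eta L$.

We maintain a state, starting with $t=1$, $j_0=0$ and all depths zero. To *open* the first hidden channel means to increase $j_0$ by one.

- After a primal sample, open the next $R$ channels of the current stage, or all that remain.
- After a dual sample, increase the depths of those channels by one, and open any that reach $\tau-1$. Depths are nonincreasing in $j$, so these channels come first.
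- When $j_0\ge n/2$, move to the next stage with $j_0=0$ and all depths zero.

The maintained subspace only grows. We claim that it contains all samples seen so far, until the last stage is finished.

Suppose this holds before a query. The query then lies in the subspace, so the oracle's pair $(t,j_0)$ is no later than ours. If its stage is earlier, the sample reveals nothing new. Otherwise, on our hidden channels, its ranks are at least ours and its depths are at most ours. By Lemma E.6, our update covers every newly revealed coordinate. This proves the claim.

Finishing all stages requires
$$\sum_{\text{primal}}R+\frac1{\tau-1}\sum_{\text{dual}}R\ \ge\ \frac{Tn}2.$$
The left side has mean at most
$$CL^2m\Big(\frac{\tau^2N_x}{\sigma_x^2}+\frac{N_y}{\tau\sigma_y^2}\Big).\tag{20}$$
If (20) is at most $Tn/4$, Markov's inequality shows that with probability at least $1/2$ the output has at least $n/2$ zero primal coordinates. By Lemma E.5, both $\mathbb E\mathcal S$ and $\mathbb E\|\nabla\Phi\|^2$ are then at least $n/128$.

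**Scaling.** Take the largest power of two $n$ with $\kappa_0\le\kappa$. Then $L=O(\log\kappa)$ and $n=\Omega(\kappa/\log^5\kappa)$. Set
$$\gamma=\frac{16\epsilon}{\sqrt n},\qquad T=\Big\lfloor\frac{l\Delta}{1024\,l_0\epsilon^2}\Big\rfloor\ge1,$$
and replace $f$ by
$$\frac{l_0\gamma^2}l\,f\Big(\frac{lx}{l_0\gamma},\frac{ly}{l_0\gamma}\Big).$$
This function is $l$-smooth and $\mu$-PL, and its initial gap is at most $\Delta$. Gradients are multiplied by $\gamma$, so we use the oracle above with parameters $\sigma_x/\gamma$ and $\sigma_y/\gamma$.

Since $\gamma^2n/128=2\epsilon^2$, a successful algorithm must satisfy
$$\frac{\tau^2N_x}{\sigma_x^2}+\frac{N_y}{\tau\sigma_y^2}\ \ge\ \frac{Tn}{CL^2m\gamma^2}\ \ge\ \frac{\kappa^2l\Delta}{Cm\epsilon^4\log^{16}\kappa}.$$
This proves (2) for integers $2\le\tau\le n$. For any other $\tau\in[1,\kappa]$, use the nearest such integer, which loses a further factor of $O(\log^5\kappa)$. ∎
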